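# Monodromy and exact solvability of the structure function for the one-dimensional one-component log-gas

Claude

*Autonomous unpublished manuscript*

> The structure function $S(k;\beta)$ of the log-gas at unit density is known in elementary form for $\beta=1,2,4$, and as a multiple integral for rational $\beta$. We determine how far such evaluations can be taken in the range $0<k<2\pi$. There $S(k;\beta)$ is elementary only for $\beta=1,2,4$. It is expressible by quadratures for exactly seven couplings, $\beta=\frac23,1,\frac43,2,3,4,6$, and we carry out the four non-classical evaluations. It satisfies an algebraic differential equation if and only if $\beta$ is rational. The classification comes from continuing $S(k;\beta)$ analytically past the points $k=2\pi,4\pi,\dots$, where for every $\beta>0$ we find the discontinuities in terms of gamma functions and Gaussian binomial coefficients. We take as known the Qu–Valkó formula for the two-point function and, for rational $\beta$, Ha's integral formula.

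## 1 Introduction

Place $N$ unit charges, repelling logarithmically, on a neutralized circle of length $L$. At inverse temperature $\beta$ the Boltzmann factor is proportional to

$$\prod_{1\le j<l\le N}|e^{2\pi i x_l/L}-e^{2\pi i x_j/L}|^\beta . \tag{1.1}$$

We work in the limit $N=L\to\infty$, which gives the $\mathrm{Sine}_\beta$ process at unit density. With $\rho_{(2)}$ its two-point function, the structure function is

$$S(k;\beta)=1+\int_{-\infty}^\infty\big(\rho_{(2)}(0,x)-1\big)e^{ikx}\,dx ,$$

the integral being understood as a distribution. Throughout we put

$$\epsilon=2/\beta,\qquad S(2\pi t;\beta)=\epsilon\,t\,f(t;\beta)\qquad(0<t<1). \tag{1.2}$$

At the three classical couplings one has [13]

$$f(t;1)=1-\tfrac12\log(1+2t),\qquad f(t;2)=1,\qquad f(t;4)=1-\tfrac12\log(1-t). \tag{1.3}$$

Multiple integral formulas were found by Forrester [6] for even $\beta$ and by Ha [11] for rational $\beta$; see also Okounkov [14]. From Ha's formula, Forrester, Jancovici and McAnally [9] deduced that for rational $\beta$ the function $f$ is analytic at $t=0$ and obeys

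$$f(t;\beta)=f(-\epsilon t;4/\beta). \tag{1.4}$$

The integrals being hard to use, they turned to the expansion $f=\sum_j p_j(\beta/2)(\epsilon t)^j$ and gave the polynomials $p_j$ for $j\le9$. This expansion was studied further in [21, 8], and [8] gives linear differential equations for $\rho_{(2)}$ at even $\beta$.

For arbitrary $\beta>0$, Qu and Valkó [16] have expressed $\rho_{(2)}$ through an infinite system of differential equations. This has led to a Bessel function formula for $\rho_{(2)}$ at $\beta=6$ [15] and to the leading large distance asymptotics [2]. A related system gives analyticity in $\beta$ [12]. These works leave open whether the special roles of $\beta=1,2,4$ and of rational $\beta$ belong to the structure function itself, or only to the methods used so far. Our purpose is to decide this.

A function is *elementary* if it is built from $\mathbb C(t)$ by finitely many algebraic operations, exponentials and logarithms. It is *expressible by quadratures* if indefinite integrals are also allowed. It is *differentially algebraic* if $P(t,f,f',\dots,f^{(n)})=0$ for some $n$ and some nonzero polynomial $P$. Each class is contained in the next.

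**Theorem 1.** *Let $\beta>0$, and regard $S(k;\beta)$ as a function on $0<k<2\pi$. It is*

1. *elementary if and only if $\beta\in\{1,2,4\}$;*
2. *expressible by quadratures if and only if $\beta\in\{\frac23,1,\frac43,2,3,4,6\}$;*
3. *differentially algebraic if and only if $\beta$ is rational.*

The four extra cases in part 2 are given by (1.4) together with the following result.

**Theorem 2.** *For $\beta=6$ and $0\le t<1$ we have $f(0)=1$ and*

$$f'(t)=\frac{(1-t/2)^{2/3}}{(1-t)^{4/3}}\Big(\frac23+\frac29\int_0^t\frac{(1-s)^{1/3}}{(1-s/2)^{5/3}}\,ds\Big). \tag{1.5}$$

*For $\beta=3$ and $0\le t<1$ we have $f=1+\frac13t+\frac19t^2+O(t^3)$ and*

$$\frac{d^3}{dt^3}\Big[(t^2-\tfrac14)f(t)-\tfrac23t\int_0^tf(s)\,ds\Big]=Y(t), \tag{1.6}$$

*where*

$$(1-t)(2-t)Y'-\tfrac43(3-t)Y=-\frac1{27}-\frac{35}{3(2t+3)^2},\qquad Y(0)=\frac{11}9 . \tag{1.7}$$

Formula (1.5) is the small $k$ counterpart of the results of [8, 15] at $\beta=6$. We know of no earlier evaluation of this kind at an odd $\beta>1$.

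Theorem 1 rests on the analytic continuation of $f$. Put $\nu_m=2\epsilon m^2$ and $Q=e^{2\pi i\epsilon}$, and let $\binom ml_Q$ be the Gaussian binomial coefficient, a polynomial in $Q$.

**Theorem 3.** *For every $\beta>0$, $f$ extends holomorphically to the plane cut along $(-\infty,-\beta/2]$ and $[1,\infty)$. Let $\phi_0=\epsilon tf-1$. There are functions*

$$\phi_m(t)=\frac{(t-m)^{\nu_m-1}}{\Gamma(\nu_m)}\big(1+O(t-m)\big)\qquad(m\ge1), \tag{1.8}$$

*the last factor being analytic at $m$, with the following properties. Each $\phi_l$, $l\ge0$, continues from $t=l$ to the right along the real axis, passing every integer on either side. For $m>l$, let $\phi_l^+$ and $\phi_l^-$ be its continuations to $(m,m+1)$ which pass above $l+1,\dots,m-1$, and respectively above and below $m$. Then*

$$\phi_l^+-\phi_l^-=\sigma_{lm}\phi_m,\qquad \sigma_{lm}=\binom ml_{1/Q}\ \prod_{j=l}^{m-1}g_j, \tag{1.9}$$

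*where*

$$g_j=\frac{-2\pi i\,e^{\pi ij\epsilon}\,\Gamma(1+(j+1)\epsilon)}{\Gamma(1-j\epsilon)^2\,\Gamma(-(j+1)\epsilon)} . \tag{1.10}$$

In Section 2 we take the Fourier transform of the Qu–Valkó system. In Section 3 we continue its solutions in $t$ and show that they are holomorphic in $\epsilon$, including at $\epsilon=0$. Identities between them therefore need only be checked at $\epsilon=1/n$, that is, for even $\beta$. (Continuation from even $\beta$ was used in a different form by Assiotis [2], to fix the leading oscillatory amplitude of $\rho_{(2)}$.) The check is made in Section 4 with Selberg type integrals, and completes the proof of Theorem 3. Sections 5 and 6 draw the consequences for irrational and rational $\beta$. Section 7 treats $\beta=6$ and $\beta=3$, with two calculations placed in appendices.

## 2 A differential system for $S(k;\beta)$

Let $\lambda=\beta/2$ and $\gamma_j=(-\lambda)_j/(1+\lambda)_j$, so that $\sum|\gamma_j|<\infty$. Qu and Valkó [16, Theorem 1, Proposition 7 and Lemma 8] prove that

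$$\rho_{(2)}(0,r/2\pi)=1+\sum_{j\ge1}\gamma_j\big(\psi_j(r)+\psi_j(-r)\big), \tag{2.1}$$

where the $\psi_j$ are continuous on $\mathbb R$, $\psi_0=1$, $|\psi_j|\le1$, and for $r\neq0$

$$r\psi_j'=ijr\psi_j+\epsilon j\big[(j+\lambda)\psi_{j-1}-2j\psi_j+(j-\lambda)\psi_{j+1}\big]. \tag{2.2}$$

Moreover $\psi_j(r)$ is the limit as $u_0\to-\infty$ of $\mathbb E\,Z(0)^j$, where $Z(u_0)=1$ and

$$dZ=\Big[\tfrac{1+\lambda}2+\big(\tfrac{i\beta r}4e^{\beta u/4}-1\big)Z+\tfrac{1-\lambda}2Z^2\Big]du-\tfrac i2(Z-1)(dW-Z\,d\overline W).$$

Here $W$ has independent standard Brownian motions as its real and imaginary parts.

We first note that $\psi_j$ contains no negative frequencies. The reason is the invariance of the unit disc which underlies the Brownian carousel [19]. For complex $r$, Itô's formula gives

$$d(1-|Z|^2)=(1-|Z|^2)\,dM+\tfrac\beta2e^{\beta u/4}\,(\operatorname{Im}r)\,|Z|^2du$$

with $M$ a continuous semimartingale. Hence $|Z|\le1$ when $\operatorname{Im}r\ge0$. The coefficients of the equation for $Z$ are polynomials in $Z$ and $r$, so $\mathbb E\,Z(0)^j$ is bounded and holomorphic in the upper half plane, and continuous up to its boundary. Its spectrum thus lies in $[0,\infty)$, and this survives the bounded limit $u_0\to-\infty$.

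We may therefore write $\gamma_j\psi_j(r)=\int e^{irt}v_j(t)\,dt$, with distributions $v_j$ supported in $t\ge0$ and $v_0=\delta$. Using $\gamma_{j+1}(j+1+\lambda)=\gamma_j(j-\lambda)$, equations (2.1) and (2.2) become

$$S(2\pi t;\beta)=1+\sum_{j\ge1}v_j(t)\qquad(t>0), \tag{2.3}$$

$$\frac d{dt}\big[(j-t)v_j\big]=(Av)_j:=\epsilon j\big[(j-1-\lambda)v_{j-1}-2jv_j+(j+1+\lambda)v_{j+1}\big]. \tag{2.4}$$

Since $\epsilon\lambda=1$, the entries of $A$ are polynomials in $\epsilon$. Only in Section 7 and the appendices will $\lambda$ be varied independently of $\epsilon$.

The diagonal entries of $A$ are $-\nu_j$. For each $m\ge0$ there is a formal solution

$$v^{(m)}(t)=\sum_{l\ge0}c_l\,\frac{(t-m)^{\nu_m+l-1}}{\Gamma(\nu_m+l)}, \tag{2.5}$$

where $c_0$ is the unit vector $e_m$ and

$$(j-m)c_{l+1,j}=(Ac_l)_j+(\nu_m+l)c_{l,j}. \tag{2.6}$$

For $j\ne m$ this gives $c_{l+1,j}$. For $j=m$ it gives $l\,c_{l,m}$ in terms of $c_{l,m\pm1}$. The vector $c_l$ is polynomial in $\epsilon$ and is supported on $|j-m|\le l$.

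Row $j$ of $A$ has size $O(j^2)$, so (2.6) implies $\|c_{l+1}\|_\infty\le C(l+1)\|c_l\|_\infty$, with $C$ depending on $m$ and locally uniform in $\epsilon\in\mathbb C$. Consequently, for $\zeta$ in any given bounded set, the double series for $\sum_jv^{(m)}_j(t)\zeta^j$ converges absolutely once $|t-m|$ is small enough. We define

$$\phi_m(t)=\sum_{j\ge1}v_j^{(m)}(t).$$

For $m\geq1$ this has the form (1.8). For $m=0$ the term $l=0$ of (2.5) vanishes, and $v^{(0)}$ is analytic at the origin with $v^{(0)}(0)=-\epsilon\lambda\,e_1$. That $\phi_0=\epsilon tf-1$ is shown at the end of the next section.

## 3 Analytic continuation

Let $t(s)$, $0\le s\le1$, be a $C^1$ path with $t(0)=m$ which avoids the positive integers for $s>0$. Call it *admissible* if

$$\epsilon\operatorname{Re}\big(t(s')-t(s)\big)<1\qquad\text{whenever } s'\le s . \tag{3.1}$$

Thus the path never retreats to the left by as much as $\beta/2$. We will prove the following.

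*The functions $v_j^{(m)}$ and $\phi_m$ continue analytically along every admissible path. If the path is admissible for $\epsilon_0>0$, the continuations are holomorphic in $\epsilon$ in a complex neighbourhood of $[0,\epsilon_0]$.*

Put $x_j=(1-t/j)v_j$ for $j\ge1$. For a power series $X=\sum_{j\ge0}x_j\zeta^j$ define

$$\mathcal R_tX=\sum_{j\ge1}\frac j{j-t}\,x_j\zeta^j,\qquad \mathcal B_tX=\big[\epsilon t(1-\zeta)^2+1-\zeta^2\big]\zeta^{-1}\mathcal R_tX .$$

Then $\mathcal R_tX=\sum_{j\geq1} v_j\zeta^j$. With $w=1/(1-\zeta)$ we have $\partial_w=(1-\zeta)^2\partial_\zeta$. Using $jv_j=jx_j+tv_j$, one finds that the system (2.4) with $v_0=0$ is equivalent to

$$\partial_tX=\epsilon\,\partial_wX+\mathcal B_tX. \tag{3.2}$$

The coefficient $x_0$ does not occur on the right side, and is simply defined by integration.

Let $\Omega$ be a bounded disc containing $\zeta=0$. Then $\mathcal R_t$ is bounded on the space of bounded holomorphic functions on $\Omega$, provided $t\notin\{1,2,\dots\}$. Indeed, finitely many Taylor coefficients can be treated separately, and if $X$ vanishes at $0$ to an order exceeding $|t|$ then

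$$\mathcal R_tX(\zeta)=X(\zeta)+t\int_0^1\tau^{-t-1}X(\tau\zeta)\,d\tau .$$

The operator $\mathcal B_t$ is bounded too. Both bounds are uniform for $t$ and $\Omega$ in compact families.

The first term on the right of (3.2) generates translations of $w$, so we choose discs which move with these translations. Fix $\epsilon\ge0$ satisfying (3.1). For small $\eta>0$ the function

$$\xi(s)=\eta(1+s)+\max_{s'\le s}\epsilon\operatorname{Re}\big(t(s')-t(s)\big)$$

takes values in $(0,1)$. Let $K_s$ be the closed disc in the $w$ plane with radius $R(s)=1+\Lambda s$ and centre $\xi(s)-R(s)$. It contains $0$ in its interior and does not contain $1$. Its complement in the Riemann sphere is therefore, in the variable $\zeta$, a bounded disc $\Omega_s$ containing $0$ and $1$.

The function $\omega(s)=\xi(s)+\epsilon t(s)$ is Lipschitz, and its real part increases at a rate of at least $\eta$. For large $\Lambda$ the increments over any interval $[s',s]$ thus satisfy $|\Delta\omega|^2\le2\,\Delta R\operatorname{Re}\Delta\omega$. This says that

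$$K_{s'}+\epsilon t(s')\subset K_s+\epsilon t(s)\qquad(s'\le s). \tag{3.3}$$

After increasing $\Lambda$, the same discs satisfy (3.3) for all complex $\epsilon$ near the given value and all paths $C^1$-close to the given one.

Choose $s_0>0$ so small that (2.5) provides a bounded holomorphic $X(t_0)$ on $\Omega_{s_0}$, where $t_0=t(s_0)$. Equation (3.2) is then the Volterra equation

$$X(t,w)=X\big(t_0,w+\epsilon(t-t_0)\big)+\int_{t_0}^t\big(\mathcal B_{t'}X(t')\big)\big(w+\epsilon(t-t')\big)\,dt' , \tag{3.4}$$

the integral being along the path. By (3.3), if $t=t(s)$ and $w\notin K_s$, each function on the right is evaluated inside its domain. The $n$th term of the Neumann series is bounded on $\Omega_s$ by $C^{n+1}/n!$.

By induction and Cauchy's theorem, each term is unchanged by small deformations of the path with fixed ends, and is holomorphic in the end point and in $\epsilon$. The sum is therefore the analytic continuation of $X$, and $\phi_m$ is the value of $\mathcal R_tX$ at $\zeta=1$. A path admissible for $\epsilon_0$ is admissible for all $\epsilon\in[0,\epsilon_0]$, so the statement above follows.

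It remains to identify the distributions $v_j$ of (2.3). Along a real segment $[0,t_1]$, $t_1<1$, we can take $\xi<\frac12$. Then $\Omega_s$ contains the closed unit disc, so $v_j^{(0)}(t)$ decays exponentially in $j$, uniformly on the segment. Both $v$ and $e_0\delta+v^{(0)}\mathbf 1_{t>0}$ solve (2.4) on $(-\infty,1)$.

Let $E$ be the difference of these two solutions, integrated twice from $-\infty$. Because $|\gamma_j\psi_j|\le C$, the $E_j$ are continuous and bounded on $[0,t_1]$ uniformly in $j$. They satisfy $E_0=0$ and $(j-t)E_j=\int_0^t((A-2)E)_j$, whence

$$|E_j(t)|\le Cj\int_0^t\max_{|i-j|\le1}|E_i(t')|\,dt' .$$

Iterating $n$ times gives $|E_j(t)|\le C'(Ct)^n(j)_n/n!$, which tends to zero if $Ct<1$. Repeating this on successive intervals gives $E=0$ on $[0,t_1]$. Hence

$$S(2\pi t;\beta)=1+\phi_0(t),\qquad0<t<1 . \tag{3.5}$$

As $\phi_0(0)=-1$, the function $f$ is analytic at the origin. Continuation along straight segments shows it to be holomorphic in $\{\operatorname{Re}t>-\beta/2\}\setminus[1,\infty)$. Its Taylor coefficients are continuous in $\epsilon$, so (1.4) extends from rational to all $\beta>0$. It then shows that $f$ is also holomorphic in $\{\operatorname{Re}t<1\}\setminus(-\infty,-\beta/2]$. This proves all of Theorem 3 except (1.9).

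## 4 The discontinuities in terms of Selberg type integrals

For $\epsilon=1/n$ we have $A_{n+1,n}=0$. The solutions $v^{(m)}$ with $m\le n$ then have only the components $j\le n$, and (2.4) becomes a finite Fuchsian system.

We recall the classical link between such systems and Stokes multipliers [3]. Let $J=\operatorname{diag}(0,\dots,n)$, and for the moment let $A$ be any matrix of the same size. Denote its diagonal entries by $-\nu_j$, and suppose the $\nu_j$ are positive and not integers. The system $\frac d{dt}[(J-t)v]=Av$ has the solutions (2.5). Its residue at $t=m$ has rank one, so the discontinuity of $v^{(l)}$ there, taken as in Theorem 3, is $\sigma_{lm}v^{(m)}$ for some number $\sigma_{lm}$.

Let $y_m^\pm(z)=\int e^{-zt}v^{(m)}(t)\,dt$, along a ray from $m$ into the upper or lower half plane. These functions solve

$$z\,y'=(A-zJ)y . \tag{4.1}$$

They are the only solutions with $y\sim e^{-mz}z^{-\nu_m}e_m$ throughout the sector $|\arg z\pm\pi/2|<\pi$, since this sector contains both a positive and a negative real direction. Moving the contour across the singular points one at a time gives, for $z>0$,

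$$y_l^+=y_l^-+\sum_{m>l}\sigma_{lm}\,y_m^- . \tag{4.2}$$

Adding a scalar to $A$ multiplies every $y_m^\pm$ by the same power of $z$, and so does not change $\sigma_{lm}$.

We compute $\sigma_{lm}$ for a family of matrices with two parameters $a,b>1$. Put

$$\Psi=\prod_{i=1}^nu_i^a(1-u_i)^be^{-zu_i}\prod_{i<i'}(u_{i'}-u_i)^{2\epsilon}.$$

Let $I_{j,l}$ be the integral of $\Psi$ times the average, over permutations of the variables, of

$$\prod_{i\le j}(u_i-1)^{-1}\prod_{j<i\le j+l}u_i^{-1}.$$

The domains of integration are specified below, and $\Psi$ vanishes on their boundaries.

Following Aomoto [1], integrate by parts in a variable $u$ which carries no rational factor. On interchanging $u$ and $u'$, the term $1/((u'-c)(u-u'))$ averages to $1/(2(u-c)(u'-c))$, while $1/(u-u')$ averages to zero. Thus

$$zI_{j,l}=(a+\epsilon l)I_{j,l+1}+(b+\epsilon j)I_{j+1,l}\qquad(j+l<n). \tag{4.3}$$

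For $y_j=I_{j,n-j}$, differentiation gives $-y_j'=jy_j+jI_{j-1,n-j}+(n-j)I_{j,n-j-1}$. Together with (4.3) this is (4.1), a confluent case of the system in [10], with

$$(Ay)_j=-j\big(a+\epsilon(n-j)\big)y_{j-1}-\nu_jy_j-(n-j)(b+\epsilon j)y_{j+1}, \tag{4.4}$$

$$\nu_j=j\big(b+\epsilon(j-1)\big)+(n-j)\big(a+\epsilon(n-j-1)\big).$$

Let $T_l^\pm(z)$ be the solution in which the first $n-l$ variables are ordered outwards on the ray $e^{\pm i\eta}\mathbb R_+$, and the other $l$ are ordered outwards on $1+e^{\pm i\eta}\mathbb R_+$. Here $0<\eta<\pi$ and $\operatorname{Re}(ze^{\pm i\eta})>0$. All powers are principal, with $(1-u_i)^b$ replaced by $(u_i-1)^b$ on the second ray. Scaling about $0$ and $1$, and using the Laguerre form of the Selberg integral [7], shows that $T_l^\pm=G_l\,y_l^\pm$, where

$$G_l=\binom nl^{-1}W_{n-l}(a)W_l(b),\qquad W_l(b)=\prod_{j=0}^{l-1}\frac{\Gamma(b+j\epsilon)\Gamma((j+1)\epsilon)}{\Gamma(\epsilon)} .$$

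Now take $z>0$ and flatten the contours, in the manner of Dotsenko and Fateev [5]. Let $C_m$ be the solution defined with $|\Psi|$, having $n-m$ ordered variables in $(0,1)$ and $m$ in $(1,\infty)$. Put $B=e^{\pi ib}$. As $\eta\to0$, a variable of the first ray acquires a factor $B^{\mp1}$ on passing $1$, and a factor $Q^{\mp1}$ on passing each variable of the second ray. Summing over the orderings gives

$$T_l^\pm=\sum_{m\ge l}B^{\mp(m-l)}\binom ml_{Q^{\mp1}}C_m . \tag{4.5}$$

It follows that

$$T_l^+=\sum_{m\ge l}\binom ml_{1/Q}\ \prod_{j=l}^{m-1}\big(B^{-1}-BQ^j\big)\;T_m^- . \tag{4.6}$$

To verify this, substitute (4.5), use $\binom ml_{1/Q}=Q^{-l(m-l)}\binom ml_Q$, and compare coefficients of $C_{l+d}$. What remains is the $Q$-binomial identity

$$x^d=\sum_{r=0}^d\binom dr_QB^{d-r}\prod_{j<r}(x-BQ^j)\qquad\text{at } x=B^{-1}Q^{-l}.$$

Comparison of (4.2) and (4.6), with the reflection formula for the gamma function, gives

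$$\sigma_{lm}=\binom ml_{1/Q}\ \prod_{j=l}^{m-1}\frac{-2\pi i\,e^{\pi ij\epsilon}\,\Gamma(1+(j+1)\epsilon)}{\Gamma(1-b-j\epsilon)\,\Gamma(a+(n-j-1)\epsilon)\,\Gamma(1+(n-j)\epsilon)} . \tag{4.7}$$

The solutions (2.5) and their continuations are entire in the entries of $A$. The discontinuity relation with the constants (4.7) therefore holds for all complex $a,b$, and with any scalar added to $A$.

Take $b=0$ and $a=-2\epsilon n$. Up to the scalar $\epsilon n(n+1)$, the matrix (4.4) is then the tridiagonal matrix of (2.2) with $\lambda=n$. Multiplying the components by $\gamma_j$ turns it into that of (2.4), and multiplies $\sigma_{lm}$ by $\gamma_m/\gamma_l$. At $\epsilon=1/n$,

$$\frac{\gamma_{j+1}}{\gamma_j}=\frac{1-j\epsilon}{-1-(j+1)\epsilon},$$

and the factors in (4.7) become those in (1.10).

Thus (1.9) holds at $\epsilon=1/n$ for all $n\geq m$. Paths moving to the right are admissible for every $\epsilon\ge0$, so by Section 3 both sides of (1.9) are holomorphic near $[0,\infty)$. The points $1/n$ accumulate at $0$, and the identity theorem completes the proof of Theorem 3.

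We also need one discontinuity in the opposite direction. Let $\check\phi_m$ be (1.8) with $(t-m)^{\nu_m-1}$ replaced by $(m-t)^{\nu_m-1}$. The Fuchsian system with matrix (4.4) is unchanged by

$$t\mapsto n-t,\qquad j\mapsto n-j,\qquad a\leftrightarrow b .$$

Apply (4.7) to the reflected system and specialize as before. For $m\ge1$ and $t$ just to the left of $m$ we obtain

$$\check\phi_{m+1}^{\,\rm below}-\check\phi_{m+1}^{\,\rm above}=\check\sigma_m\check\phi_m,\qquad\check\sigma_m=\frac{2\pi^2i}{\sin(\pi\epsilon)\,\Gamma(m\epsilon)^2\,\Gamma(1+(m+1)\epsilon)^2}, \tag{4.8}$$

the superscripts giving the side on which $m$ is passed. These paths are admissible for $\epsilon<1$. The identity theorem therefore proves (4.8) for all $\beta>2$.

## 5 Irrational $\beta$

Let $\beta$ be irrational. Then every $g_j$ is nonzero, and neither $Q$ nor any $e^{2\pi i\nu_m}$ with $m\ge1$ is a root of unity. Suppose that $\phi_0$ satisfies a polynomial equation

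$$P(t,y,y',\dots,y^{(n)})=0 . \tag{5.1}$$

We will show that $P=0$. Write $\Phi_l$ for the continuation of $\phi_l$ to the right which passes above all integers.

The first step is to show that, for each $m$ and all $b_1,\dots,b_m\in\mathbb C$,

$$\Phi_0+b_1\Phi_1+\dots+b_m\Phi_m\quad\text{solves (5.1) on }(m,m+1). \tag{5.2}$$

Assume this for $m-1$. Put $y=\Phi_0+\sum_{0<l<m}b_l\Phi_l$ and $\sigma=\sigma_{0m}+\sum_{0<l<m}b_l\sigma_{lm}$. Start just to the right of $m$ and make one anticlockwise turn about $m$. By (1.9) this sends $y$ to $y-\sigma\phi_m$, and it multiplies $\phi_m$ by $\omega=e^{2\pi i\nu_m}$. After $r$ turns we reach

$$y-\sigma(1+\omega+\dots+\omega^{r-1})\phi_m,$$

which still solves (5.1). If $\sigma\ne0$, then $y+b_m\phi_m$ is a solution for infinitely many $b_m$, and hence for all $b_m$, as $P$ is a polynomial. Since $\sigma_{0m}\ne0$, the condition $\sigma\neq0$ holds for a dense set of $(b_1,\dots,b_{m-1})$. This proves (5.2).

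The second step is to show that $\Phi_1,\dots,\Phi_M$ are linearly independent for every $M$. A relation $\sum b_l\Phi_l=0$ persists under continuation, so its discontinuity at each $m>M$ vanishes. By (1.9),

$$\sum_{l=1}^M\frac{b_l}{g_0\cdots g_{l-1}}\binom ml_{1/Q}=0\qquad(m>M).$$

Now $\binom ml_{1/Q}$ is a polynomial in $Q^{-m}$ of degree exactly $l$, and $Q^{-m}$ takes infinitely many values. Hence all the $b_l$ vanish.

Take $M=n+1$. The Wronskian of $\Phi_1,\dots,\Phi_M$ is nonzero on some interval. At each point of that interval the solutions (5.2) realize every value of $(y,y',\dots,y^{(n)})$. Thus $P=0$, and $S(k;\beta)$ is not differentially algebraic.

As a consequence, *for irrational $\beta$ the function $\rho_{(2)}(0,x)$ satisfies no nontrivial linear differential equation with polynomial coefficients on $x>0$.* By evenness there would also be such an equation on $x<0$. A common left multiple of the two operators, multiplied by a high power of $x$, would annihilate $\rho_{(2)}$ as a distribution on $\mathbb R$. Its Fourier transform would give a differential equation for $S$ on $(0,2\pi)$. So the equations of [8] have no analogue at irrational $\beta$.

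## 6 Rational $\beta$

Let $\beta/2=p/q$ in lowest terms. Ha's formula, in the form given in [9, Section 2], expresses $f(t;\beta)$ for small $t$ as a convergent integral over a fixed simplex. The integrand is a product of rational powers of absolute values of polynomials in $t$ and the integration variables. Such an integral satisfies a linear differential equation with polynomial coefficients, by Bernstein's theory of holonomic distributions [4]. With Section 5 this proves part 3 of Theorem 1.

We now show that $f$ is not expressible by quadratures if $\max(p,q)\ge4$. By (1.4) we may suppose that $p>q$. Then $p\ge4$ and $\beta>2$, so (4.8) is available.

Let $V$ be the finite dimensional space spanned by the continuations of $\phi_0$. If $\phi_0$ were expressible by quadratures, the Galois group of its minimal linear equation would have a solvable subgroup of finite index [20, Section 1.5]. The same would hold for the monodromy group acting on $V$, and for all its subquotients.

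By (1.10), $\sigma_{0m}\neq0$ for $m\le p-1$. So for $1\le m\le p-2$, and a base point in $(m,m+1)$, the space $V$ contains $\phi_m$ and $\check\phi_{m+1}$. By (1.9) and (4.8), the anticlockwise loops about $m$ and $m+1$ act on this pair by $e^{\pi i\nu_m}U_1$ and $e^{\pi i\nu_{m+1}}U_2$, where

$$U_1=\begin{pmatrix}e^{\pi i\nu_m}&\check\sigma_m\\0&e^{-\pi i\nu_m}\end{pmatrix},\qquad U_2=\begin{pmatrix}e^{-\pi i\nu_{m+1}}&0\\\sigma_{m,m+1}&e^{\pi i\nu_{m+1}}\end{pmatrix}. \tag{6.1}$$

The product of the off-diagonal entries is

$$\kappa_m=-\frac{4\sin^2(\pi m\epsilon)\sin^2(\pi(m+1)\epsilon)}{\sin^2\pi\epsilon}\ne0 ,$$

and direct calculation gives

$$\operatorname{tr}\big(U_1U_2U_1^{-1}U_2^{-1}\big)-2=\kappa_m\big(\kappa_m+4\sin\pi\nu_m\sin\pi\nu_{m+1}\big). \tag{6.2}$$

The group $H=\langle U_1,U_2\rangle\subset SL_2(\mathbb C)$ is irreducible exactly when (6.2) is nonzero. In that case $\phi_m$ and $\check\phi_{m+1}$ are linearly independent, because the relations between them form a proper invariant subspace. It suffices to choose $m$ so that $H$ is irreducible and has no solvable subgroup of finite index.

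An irreducible subgroup of $SL_2(\mathbb C)$ with a solvable subgroup of finite index is of one of two kinds [20, Chapter 4]:

- (a) It is conjugate to a group of diagonal and antidiagonal matrices. Then at least two of $U_1$, $U_2$, $U_1U_2$ have trace zero.
- (b) It is finite, and its elements have orders in $\{1,2,3,4,5,6,8,10\}$.

In both cases every element is diagonalizable.

Suppose first that $p\ne10$. Take $m=1$ and put $\varphi=2\pi q/p$. Then $\kappa_1=-4\sin^2\varphi$, and (6.2) vanishes only if $\sin4\varphi=\sin\varphi$. This requires $p\in\{1,2,3,10\}$, so $H$ is irreducible. With $x=2\cos\varphi$, the traces of $U_1$, $U_2$, $U_1U_2$ are

$$x,\qquad x^4-4x^2+2,\qquad x^3+x^2-3x-4 .$$

No two of these polynomials have a common zero, which excludes (a).

The order of $U_1$ is $p$, so (b) requires $p\in\{4,5,6,8\}$. For $p=4,5,6$ we have

$$\operatorname{tr}(U_1U_2^{-1})=2\cos5\varphi+4\sin^2\varphi>2,$$

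and $H$ is infinite. For $p=8$ the matrix $U_2$ is not diagonalizable. This excludes (b).

Finally let $p=10$, and take $m=4$. Then $\nu_5$ is an integer, so (6.2) equals $\kappa_4^2\ne0$ and $U_2$ is not diagonalizable. Again both (a) and (b) are excluded.

Expressibility by quadratures therefore requires $p,q\le3$. These are the seven couplings of Theorem 1.

## 7 $S(k;\beta)$ for $\beta=6$ and $\beta=3$

Here $\epsilon$ and $\lambda$ in (2.4) are independent, and we write $\phi_0(t;\lambda)$ to show the dependence on $\lambda$. The calculations are with power series at $t=0$, and the resulting equations for $f$ extend to $[0,1)$ by analyticity.

Put $\mu_r=\sum_jj^rv_j^{(0)}$, so that $\mu_0=\phi_0$. Summing (2.4) against $j^r$ gives

$$\begin{aligned}(\mu_1-t\mu_0)'&=-2\epsilon\lambda\mu_0,\\(\mu_2-t\mu_1)'&=\epsilon(2-4\lambda)\mu_1,\\(\mu_3-t\mu_2)'&=\epsilon(6-6\lambda)\mu_2-2\epsilon\lambda\mu_0,\\(\mu_4-t\mu_3)'&=\epsilon(12-8\lambda)\mu_3+\epsilon(2-8\lambda)\mu_1 .\end{aligned} \tag{7.1}$$

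With $D=d/dt$ and $\theta=tD$, the first three of these imply

$$\begin{aligned}D\mu_1&=(\theta+1-2\epsilon\lambda)\mu_0,\\D^2\mu_2&=\big(\theta+2+\epsilon(2-4\lambda)\big)D\mu_1,\\D^3\mu_3&=\big(\theta+3+\epsilon(6-6\lambda)\big)D^2\mu_2-2\epsilon\lambda D^2\mu_0 .\end{aligned} \tag{7.2}$$

When $\lambda=3$ only the components $j=1,2,3$ occur, so $\mu_3-6\mu_2+11\mu_1-6\mu_0=0$. Differentiating three times gives $\mathcal P_\epsilon\,\phi_0(t;3)=0$, where

$$\mathcal P_\epsilon=(\theta+3-12\epsilon-6D)(\theta+2-10\epsilon)(\theta+1-6\epsilon)+D^2(11\theta+11-72\epsilon)-6D^3 . \tag{7.3}$$

Consider first $\beta=6$, so that $\epsilon=\frac13$, $\lambda=3$ and $\phi_0=\frac13tf-1$. We have $\mathcal P_{1/3}1=-\frac43$, and on multiplying out,

$$\mathcal P_{1/3}(tf)=\big(t(t-3)D-9\big)F,\qquad F:=(1-t)(2-t)f''-\tfrac23(3-t)f' .$$

Hence $t(t-3)F'-9F=-4$. The homogeneous solution $(1-3/t)^3$ is singular at the origin, so

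$$(1-t)(2-t)f''-\tfrac23(3-t)f'=\tfrac49 . \tag{7.4}$$

The recurrence (2.6) gives $f(0)=1$ and $f'(0)=\frac23$, and (1.5) follows.

Consider next $\beta=3$, so that $\epsilon=\frac23$ and $\lambda=\frac32$. The system (2.4) no longer terminates. We relate it to one that does by the symmetry

$$\phi_0(t;\lambda)+\epsilon\lambda\quad\text{is unchanged by}\quad\lambda\mapsto\epsilon^{-1}-1-\lambda, \tag{7.5}$$

which is proved in Appendix A.

At $\lambda=\frac32$ the weights of Section 2 are rational in $j$:

$$\gamma_j^{-1}=\tfrac{16}9\big(j^2-\tfrac14\big)\big(j^2-\tfrac94\big).$$

Dividing $v_j$ by $\gamma_j$ restores the matrix of (2.2), which is the matrix of (2.4) with $\lambda$ replaced by $-1-\lambda=-\frac52$. The map in (7.5) sends $-\frac52$ to $3$. With $\chi(t)=\phi_0(t;3)$ at $\epsilon=\frac23$, we therefore have

$$\mu_4-\tfrac52\mu_2+\tfrac9{16}\mu_0=\tfrac9{16}\big(\chi+\tfrac{11}3\big),\qquad\mathcal P_{2/3}\,\chi=0 . \tag{7.6}$$

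This closes the system (7.1). The elimination is done in Appendix B and gives (1.6) and (1.7). The first three Taylor coefficients of $f$ come from (2.6), and Theorem 2 is proved.

Equation (1.7) is linear and of first order. So is (1.6), after three integrations, as an equation for $\int_0^tf$. Thus $f$ is expressible by quadratures at $\beta=3$ and $6$, and by (1.4) at $\beta=\frac43$ and $\frac23$. With (1.3) and Sections 5 and 6, this proves part 2 of Theorem 1.

For part 1 we use Chebyshev's theorem [17]: for rational $a,b$, the integral $\int(1-t)^a(2-t)^b\,dt$ is elementary only if $a$, $b$ or $a+b$ is an integer. By (1.5), $f(t;6)$ is therefore not elementary.

If $f(t;3)$ were elementary, then so would be

$$Y=(t^2-\tfrac14)f'''+\tfrac{16}3tf''+4f' . \tag{7.7}$$

But with $\varpi=(1-t)^{5/3}(2-t)^{-7/3}$, equation (1.7) can be written as

$$\frac d{dt}\Big[\Big((1-t)(2-t)Y-\frac{35}{6(2t+3)}-\frac t3+\frac32\Big)\varpi\Big]=-\frac4{27}\,\varpi ,$$

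and $\int\varpi\,dt$ is not elementary. In view of (1.3) and (1.4), this completes the proof of Theorem 1.

## 8 Conclusion

On $0<k<2\pi$ the nature of the structure function is decided by the arithmetic of $\beta$. For $\beta/2=p/q$ in lowest terms, it is elementary when $\max(p,q)\le2$, and requires quadratures when $\max(p,q)=3$. When $\max(p,q)\ge4$ it satisfies a linear differential equation, but quadratures no longer suffice. For irrational $\beta$ it satisfies no algebraic differential equation.

Several checks are available. At $\beta=4$, (1.10) gives $g_0=\pi i/2$ and $g_1=0$, in agreement with the single logarithm in (1.3). At $\beta=1$ and $2$ it gives $g_0=0$, and indeed $f$ is then regular at $t=1$. The evaluations in Theorem 2 give

$$p_1,\dots,p_6=2,\ 4,\ 9,\ 22,\ \tfrac{282}5,\ 149\quad(\beta=6),$$

$$p_1,\dots,p_6=\tfrac12,\ \tfrac14,\ \tfrac14,\ \tfrac14,\ \tfrac{23}{80},\ \tfrac{27}{80}\quad(\beta=3),$$

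which are the values of the polynomials listed in [9].

In [9] the simple form of the $p_j$ was compared with the expansions of solvable lattice models. Theorem 1 limits this comparison, since the sum of the series is differentially transcendental for every irrational $\beta>0$. What remains simple at all couplings is the set of constants (1.9). Their form is as one would expect from the connection between Stokes matrices and quantum groups [18].

Two matters are left open. We have computed the continuation only along the paths described in Sections 3 and 4, and not along arbitrary paths. Also, for $k>2\pi$ the physical structure function is not the analytic continuation of its small $k$ form, as the case $\beta=2$ already shows. We have not evaluated it in that range for the four couplings $\frac23,\frac43,3,6$.

## Appendix A

Here we prove (7.5). Fix $\epsilon>0$. Let $M_l(n,n')$ be the mean of $\sum_{i=1}^nu_i^l$ for the Laguerre density on $\mathbb R_+^n$ proportional to

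$$\prod_iu_i^ae^{-u_i}\prod_{i<i'}|u_i-u_{i'}|^{2\epsilon},\qquad a=\epsilon(n'-n+1)-1 .$$

By the Macdonald–Kadell–Kaneko integral and the evaluation of Jack polynomials at $1^n$ (see [9, Section 4] and [7, Chapter 12]), the mean of the Jack polynomial $P_\kappa^{(1/\epsilon)}$ is

$$\frac{[\epsilon n]_\kappa[\epsilon n']_\kappa}{h_\kappa},\qquad[x]_\kappa=\prod_i\big(x-\epsilon(i-1)\big)_{\kappa_i},$$

where $h_\kappa$ depends only on $\kappa$ and $\epsilon$. The expansion of a power sum in Jack polynomials does not depend on $n$. So for $l\ge1$, $M_l(n,n')$ is a symmetric polynomial in $n$ and $n'$.

Return to the integrals of Section 4 with $a>0$, $b=0$, and all variables on the ray from the origin. This ray avoids $u=1$, so (4.3) remains valid. Iterating it gives

$$z^nI_{0,0}=y_0\prod_{l=0}^{n-1}(a+\epsilon l),\qquad z^{n-1}I_{1,0}=\sum_{j=1}^n\frac{(n-1)!}{(n-j)!}\,\epsilon^{j-1}y_j\prod_{l=0}^{n-j-1}(a+\epsilon l).$$

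Form the ratio $nI_{1,0}/(zI_{0,0})$ and rescale the variables by $1/z$. As $z\to\infty$,

$$\sum_{j=1}^n\frac{n!}{(n-j)!}\,\frac{\epsilon^{j-1}}{\prod_{l=n-j}^{n-1}(a+\epsilon l)}\,\frac{y_j}{y_0}\ \sim\ -\frac nz-\sum_{l\ge1}\frac{M_l(n,n')}{z^{l+1}} . \tag{A.1}$$

Here $y_0$ is a pure power of $z$. The expansion coefficients of $y_j/y_0$ are given by (2.6) for the matrix (4.4), and so are polynomials in $a$. We may thus put $a=-2\epsilon n$ in each coefficient of (A.1), which means $n'=\epsilon^{-1}-1-n$.

The left side then becomes $\epsilon^{-1}\sum_j\gamma_jy_j/y_0$ with $\lambda=n$. Its coefficient of $z^{-l-1}$ is $\epsilon^{-1}\sum_jc_{l+1,j}$, where the $c_l$ are those of $v^{(0)}$ for the system (2.4). Hence

$$\phi_0(t;\lambda)=-\epsilon\lambda-\epsilon\sum_{l\ge1}M_l(\lambda,\epsilon^{-1}-1-\lambda)\frac{t^l}{l!} \tag{A.2}$$

for every positive integer $\lambda$. Each coefficient on either side is a polynomial in $\lambda$, so (A.2) holds for all $\lambda$. The symmetry of $M_l$ now gives (7.5).

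## Appendix B

Here we derive (1.7), with $\epsilon=\frac23$, $\lambda=\frac32$, and $Y$ defined by (1.6) or equivalently by (7.7). From (2.6),

$$\chi=-2+\tfrac{10}3t+\tfrac{10}9t^2-\tfrac{10}9t^3-\tfrac{20}{27}t^4-\tfrac{16}{81}t^5+\cdots . \tag{B.1}$$

Write $\chi=-2+th$, and recall that $\mu_0=\frac23tf-1$.

By the second and fourth equations of (7.1), the combination $\mu_4-t\mu_3-\frac52(\mu_2-t\mu_1)$ is constant. Its value is $\frac32$, since $\mu_r(0)=-1$ for all $r$. Eliminating $\mu_4$ by (7.6) gives

$$\mu_3-\tfrac52\mu_1=\tfrac9{16}\big(h-\tfrac23f\big).$$

Differentiate three times and use (7.2):

$$\Big[(\theta+1)(\theta-\tfrac23)(\theta-1)-D^2(\tfrac52\theta-\tfrac12)\Big]\mu_0+\tfrac38f'''=\tfrac9{16}h''' .$$

On substituting for $\mu_0$, the terms in $f$ have a common factor, and we find

$$(t^2-\tfrac94)Y-1=\tfrac{27}{32}h''' .$$

Since $(\theta+4)h'''=\chi^{(4)}$, this gives

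$$(\theta+4)\big[(t^2-\tfrac94)Y-1\big]=\tfrac{27}{32}\chi^{(4)}=-15-20t+\cdots . \tag{B.2}$$

Next, (7.3) gives $D^3\mathcal P_{2/3}=\mathcal WD^4$, where

$$\mathcal W=(t-1)(t-2)(t-3)D^2-\big(\tfrac23t^2+8t-18\big)D+\tfrac23t+4 .$$

So $\mathcal W\chi^{(4)}=0$. Multiplying out verifies the operator identity

$$\mathcal W\circ(\theta+4)\circ(t^2-\tfrac94)=\mathcal V\circ\big[(1-t)(2-t)D-\tfrac43(3-t)\big], \tag{B.3}$$

where

$$\mathcal V=t(t-3)(t^2-\tfrac94)D^2+\big(6t^3-36t^2+\tfrac{81}2\big)D-72t+\tfrac{81}2 .$$

One also finds $\mathcal V(t+\frac32)^{-2}=-6$. Hence $\mathcal V$ maps the right side of (1.7) to $\frac83t+16$, which is $\mathcal W$ applied to the constant $4$.

Let $\tilde Y=\frac{11}9+\frac{16}9t+\cdots$ be the solution of (1.7). By (B.3), the series

$$(\theta+4)\big[(t^2-\tfrac94)\tilde Y-1\big]=-15-20t+\cdots$$

is annihilated by $\mathcal W$. The origin is an ordinary point of $\mathcal W$, so this series coincides with (B.2). As $\theta+4$ is injective on power series, $Y=\tilde Y$.
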